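# Perturbation Bounds for Joint Schur Tensor Decomposition via Backward Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the first-order error bound of Colombo and Vlassis for tensor decomposition by approximate joint Schur decomposition. The estimated factors are exact eigenvalues of nearby matrices. One stationarity equation and the Pythagorean theorem bound the distance to those matrices, and the Bauer–Fike inequality then bounds the error. The resulting first-order term contains no eigengap. It implies the published inequality for all factor matrices once a normalization in that inequality is corrected, and without correction for factors of the usual scale. An explicit example shows that some correction is necessary.

## 1. Introduction

The factors of a low-rank tensor can be recovered from the common eigenstructure of matrices built from its slices (Leurgans et al., 1993; De Lathauwer et al., 2004; Kuleshov et al., 2015). Noise destroys this common structure, so it has to be fitted. Colombo & Vlassis (2016a) choose an orthogonal basis in which the matrices are as nearly upper triangular as possible, and read the factors off the diagonals. Their main theorem bounds the error to first order in the noise.

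The proof, given in Colombo & Vlassis (2016b), measures how far the basis moves. It linearizes the gradient equation, rewrites it with Kronecker products, and estimates the inverse of the resulting operator in terms of an eigengap and a condition number. We know of no other proof.

Our argument differs in three ways. (1) It treats the discarded lower triangular part as a backward error, which reduces the problem to eigenvalue perturbation for one matrix at a time. (2) It uses stationarity in a single direction, so there is no linear system to solve. (3) It needs no explicit bound on the motion of the basis, which affects only the second-order remainder of our estimate. The complete proof is in Section 3 and relies on no outside result beyond elementary linear algebra and compactness.

**Notation.** Matrices are real. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\kappa(V)=\|V\|_2\|V^{-1}\|_2$, and $[A,X]=AX-XA$. The strictly lower triangular part of $A$ is $\mathrm{low}(A)$, and $1$ is the all-ones vector. Operations on a tuple $A=(A_1,\dots,A_d)$ of matrices act on each member, and tuples carry the inner product $\langle A,B\rangle=\sum_k\mathrm{Tr}(A_k^TB_k)$ and its norm. Constants in $O(\cdot)$ depend only on the matrix $Z$ and the number $\varepsilon$ below.

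## 2. Tensor factors as joint eigenvalues

Let $d\ge2$ and let $Z$ be an invertible $d\times d$ matrix with nonzero column sums. We observe

$$\hat T=T+\sigma E,\qquad T_{ijk}=\sum_{r=1}^d Z_{ir}Z_{jr}Z_{kr},\qquad \|E\|\le\varepsilon, \tag{1}$$

where $\sigma>0$ and $E$ need not be symmetric. The observable matrices are

$$\hat M_k=\hat m_k\hat m^{-1},\qquad [\hat m_k]_{ij}=\hat T_{ijk},\qquad \hat m=\sum_{k=1}^d\hat m_k .$$

The quantities to be estimated are the normalized columns $\lambda_r=(\lambda_{kr})_{k=1}^d$, where $\lambda_{kr}=Z_{kr}/[1^TZ]_r$. These vectors are linearly independent, and in particular distinct. They are the joint eigenvalues of

$$M_k=Z\Lambda_kZ^{-1},\qquad \Lambda_k=\mathrm{diag}(\lambda_{k1},\dots,\lambda_{kd}).$$

Put $\kappa=\kappa(Z)$, $\zeta=\max_{k,r}|Z_{kr}|$, $s=\min_r|[1^TZ]_r|$, and

$$\mu=\frac{d\kappa^2\zeta}{s},\qquad \beta=\frac{\varepsilon\|Z^{-1}\|_2^2}{s}\,(\kappa+\mu). \tag{2}$$

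**Lemma 1.** *For small $\sigma$ the matrix $\hat m$ is invertible, and $\delta=\|\hat M-M\|$ satisfies $\kappa\delta\le\sigma\beta+O(\sigma^2)$.*

### 2.1. The joint Schur estimator

Let $U$ be a critical point, on the orthogonal group $\mathrm O(d)$, of

$$\mathscr L(U)=\|\mathrm{low}(U^T\hat MU)\|^2 .$$

The estimate $Z^*$ is defined up to column scaling by

$$\frac{Z^*_{kr}}{[1^TZ^*]_r}=\hat\lambda_{kr}=[U^T\hat M_kU]_{rr}.$$

We call $U_\circ\in\mathrm O(d)$ an *exact triangularizer* if $\mathrm{low}(U_\circ^TMU_\circ)=0$. These matrices form a compact set, which contains the orthogonal factor of a QR factorization of $Z$.

### 2.2. Perturbation theorem

The inequality in Theorem 1 of Colombo & Vlassis (2016a) is

$$|\hat\lambda_{kr}-\lambda_{kr}|\le\sigma\left(\frac{4\sqrt{d(d-1)}}{\gamma}\,\kappa^4\mu^2+1\right)\rho+O(\sigma^2), \tag{3}$$

where

$$\gamma=\frac1d\min_{r<r'}\sum_k(Z_{kr}-Z_{kr'})^2,\qquad \rho=\varepsilon\,\frac{\kappa^2}{\|Z\|^2}\,\frac{\sqrt d}{s}\,(1+\mu). \tag{4}$$

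We derive it from a bound on whole columns in which $\gamma$ does not appear.

**Theorem 1.** *There is a $c>0$, depending only on $Z$ and $\varepsilon$, with the following property. Let $\sigma\le c$, and let $U$ be any critical point of $\mathscr L$ with $\mathscr L(U)\le c$. Then, after one permutation of the columns of $Z$,*

$$\|\hat\lambda_r-\lambda_r\|\le\sigma\beta+O(\sigma^2)\qquad\text{for all } r. \tag{5}$$

*Consequently (3) holds for all $k,r$ in each of the following cases:*

*(a) for every $Z$, with $\gamma$ computed from the normalized entries $\lambda_{kr}$ in place of $Z_{kr}$;*

*(b) for every $Z$, with $\gamma$ as in (4), if the condition number and $\|Z\|$ are taken in the same norm, either Frobenius or spectral;*

*(c) exactly as written in (2)–(4), whenever $s\le d\kappa^2$.*

**Remarks.** *The critical points.* The remarks following the original theorem restrict it to critical points with a bounded first-order expansion about an exact triangularizer. For small $\sigma$, the condition $\mathscr L(U)\le c$ admits all of these, and indeed every critical point in a fixed neighbourhood of the exact triangularizers. It also admits every global minimizer, since $\min\mathscr L\le\mathscr L(U_\circ)\le\delta^2=O(\sigma^2)$. So an estimate satisfying the bound always exists. Arbitrary critical points cannot be allowed (Section 4.1).

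*The normalization.* The original paper does not specify the norm defining the condition number. With the Frobenius norm, (b) is its statement verbatim. The companion paper uses the spectral condition number together with the Frobenius norm of $Z$, as we do in (2)–(4). Under that convention, (3) is false for some large $Z$ (Section 4.2).

The cause is that $\gamma$ in (4) grows when $Z$ is scaled up, although the matrices $M_k$ do not change. The gap enters the original argument through Lemma 2 of Colombo & Vlassis (2016b), which defines it from the joint eigenvalues. Case (a) restores that definition. Case (c) shows that no correction is needed if, for example, some column of $Z$ has all entries in $[-1,1]$. This includes unit-norm factors and probability vectors.

### 2.3. Comparison with related results

**The analysis of Colombo & Vlassis (2016b; 2016c).** Their a priori bound extends the method of Cardoso (1994). Its constant comes from an explicit estimate for the inverse of the normal operator of the map $X\mapsto\mathrm{low}[U_\circ^TMU_\circ,X]$. Their a posteriori bound uses the residual $\mathscr L(U)$, but it too controls the distance between bases through an inverse operator. We keep their parametrization $U=U_\circ e^X$, and Lemma 1 is a variant of their estimate for the noise matrices. About the map above we need only injectivity. That follows from its triangular structure, familiar from the single-matrix analysis of Konstantinov et al. (1994).

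**The tensor Bauer–Fike theorem of Evert & De Lathauwer (2021).** Viewing a residual as a perturbation of the data is classical (Wilkinson, 1965), as is the inequality of Bauer & Fike (1960). The closest use of such ideas for tensors that we know is by Evert and De Lathauwer. They observe that a best approximation lies within twice the noise of the true tensor, and then apply perturbation bounds for joint generalized eigenvalues. Their goal is the existence of best low-rank approximations. Here an orthogonality relation replaces the comparison with a minimum. This covers critical points and avoids the factor two.

**The Rayleigh quotient method of He et al. (2024).** These authors also obtain a first-order bound for joint eigenvalues that contains no gap. It concerns a different estimator, formed from the left and right eigenvectors of a random linear combination of the matrices.

## 3. A backward error proof

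### 3.1. Proof of Lemma 1

Let $m_k,e_k$ be the slices of $T,E$, and let $m,e$ be their sums over $k$. Then $m_k=Z\,\mathrm{diag}(Z_{k1},\dots,Z_{kd})Z^T$ and $m=Z\,\mathrm{diag}(1^TZ)Z^T$. Hence $\hat m=m+\sigma e$ is invertible for small $\sigma$, with $\|\hat m^{-1}\|_2\le\|Z^{-1}\|_2^2/s+O(\sigma)$. Since $m_k=M_km$,

$$\hat M_k-M_k=\sigma(e_k-M_ke)\,\hat m^{-1}.$$

Now $\|M_k\|_2\le\kappa\zeta/s$ and $\|e\|\le\sqrt d\,\varepsilon$, so $\delta\le\sigma\varepsilon(1+d\kappa\zeta/s)\|\hat m^{-1}\|_2$. Multiply by $\kappa$. ∎

### 3.2. Proof of Theorem 1

We have $\|\mathrm{low}(U^TMU)\|\le\sqrt c+\delta$, and $\delta=O(c)$ by Lemma 1. By compactness of $\mathrm O(d)$, taking $c$ small forces $U$ to be as close as we wish to an exact triangularizer $U_\circ$. Thus $U=U_\circ e^X$ with $X$ skew-symmetric and $\alpha=\|X\|$ as small as we wish. Define the tuples

$$S=U_\circ^TMU_\circ,\qquad A=U^T\hat MU,\qquad D=U^T(\hat M-M)U,\qquad L=\mathrm{low}(A).$$

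The $S_k$ are upper triangular, and $\det(xI-\sum_k\theta_kS_k)=\prod_r(x-\theta^T\lambda_r)$ as polynomials in $x,\theta$. Comparing linear factors, we may order the columns of $Z$ so that $[S_k]_{rr}=\lambda_{kr}$ for all $k,r$.

From $A=e^{-X}Se^X+D=S+[S,X]+D+O(\alpha^2)$ we get $A-S=O(\alpha+\delta)$ and

$$G:=A-S-[A,X]=D+O(\alpha^2+\alpha\delta). \tag{6}$$

**Step 1: Pythagoras.** The derivative of $\mathscr L(Ue^{tX})$ vanishes at $t=0$, which says $\langle L,[A,X]\rangle=0$. In

$$G-L=(A-L-S)-[A,X], \tag{7}$$

the first term is upper triangular, so it is also orthogonal to $L$. Therefore $\|G-L\|^2+\|L\|^2=\|G\|^2$, and

$$\|G-L\|\le\|G\|\le\delta+O(\alpha^2+\alpha\delta). \tag{8}$$

**Step 2: the remainder is $O(\delta^2)$.** Given a skew-symmetric $Y\ne0$, choose $Y_{ij}\ne0$ with $i-j$ maximal. Then $i>j$, and since $S_k$ is upper triangular,

$$[S_k,Y]_{ij}=(\lambda_{ki}-\lambda_{kj})Y_{ij}.$$

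This is nonzero for some $k$. Hence $\|\mathrm{low}[S,Y]\|$ has a positive minimum $g$ over the compact set of pairs $(U_\circ,Y)$ with $\|Y\|=1$. By (7), $\mathrm{low}[A,X]=-\mathrm{low}(G-L)$, so (8) gives

$$g\alpha\le\|\mathrm{low}[S,X]\|\le\delta+O\big(\alpha(\alpha+\delta)\big).$$

For small $c$ the last term is at most $g\alpha/2$. Thus $\alpha=O(\delta)$, and (6) and (8) yield

$$\|D-L\|\le\delta+O(\delta^2). \tag{9}$$

**Step 3: Bauer–Fike.** With $V=U^TZ$ we have

$$A_k-L_k=V\Lambda_kV^{-1}+(D_k-L_k).$$

The left side is upper triangular, so its diagonal entry $\hat\lambda_{kr}$ is an eigenvalue. Conjugating by $V$, we find a unit vector $y$ with $(\hat\lambda_{kr}I-\Lambda_k)y=V^{-1}(D_k-L_k)Vy$. Since $\kappa(V)=\kappa$, taking norms gives

$$\min_j|\hat\lambda_{kr}-\lambda_{kj}|\le\kappa\|D_k-L_k\|.$$

For small $c$ the minimum is attained at $j=r$. Indeed, $\hat\lambda_{kr}-\lambda_{kr}=[A_k-S_k]_{rr}=O(\delta)$, while each $\lambda_{kj}$ either equals $\lambda_{kr}$ or lies at a fixed positive distance from it. Squaring, summing over $k$, and using (9) and Lemma 1, we obtain

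$$\|\hat\lambda_r-\lambda_r\|\le\kappa\delta+O(\delta^2)\le\sigma\beta+O(\sigma^2).$$

This proves (5).

**Step 4: comparison of constants.** In case (a), $\gamma\le4\zeta^2/s^2\le4\mu^2$. In case (c), $\gamma\le4\zeta^2\le4\mu^2$. In both cases the parenthesis in (3) is therefore at least $\sqrt d\,\kappa$. The inequalities $\|Z\|^2\le d\|Z\|_2^2$ and $\kappa+\mu\le\kappa(1+\mu)$ give $\beta\le\sqrt d\,\kappa\rho$, so (5) implies (3).

In case (b), $\kappa^2/\|Z\|^2$ becomes the squared norm of $Z^{-1}$. The Frobenius choice only enlarges $\rho$, so consider the spectral one, for which $\rho=\varepsilon\|Z^{-1}\|_2^2\sqrt d\,(1+\mu)/s$. Since $s\le d\zeta$, we have $\kappa^2\le\mu$, and hence

$$(\kappa+\mu)^2\le2(\mu+\mu^2)\le d(1+\mu)^2.$$

Thus $\beta\le\rho$, and again (5) implies (3). ∎

## 4. Examples

These examples are not part of the proof. They show why Theorem 1 specifies the critical points and the normalization.

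### 4.1. Distant critical points

Let $d=2$, $Z=I$ and $E=0$. At the rotation by an angle $\theta$, the objective is $\frac12\sin^2 2\theta$. The angle $\pi/4$ is a critical point, and there every estimate equals $\frac12$. The true values are $0$ and $1$, so no $O(\sigma)$ bound holds at all critical points.

### 4.2. Large factors

Let $d=3$, $\varepsilon=1$, $t>0$, and

$$Z=tQ,\qquad Q=\frac13\begin{pmatrix}1&2&2\\2&1&-2\\2&-2&1\end{pmatrix}.$$

The matrix $Q$ is orthogonal. The definitions (2) and (4) give

$$\kappa=1,\qquad s=t/3,\qquad \mu=6,\qquad \gamma=2t^2/3,\qquad \rho=\sqrt{147}/t^3 .$$

The coefficient of $\sigma$ in (3) is therefore $(1+216\sqrt6/t^2)\sqrt{147}/t^3$.

Let $q$ be the third column of $Q$, let $v=(2,3,2)^T/\sqrt{17}$, and put $E_{ijk}=q_iq_jv_k$, so that $\|E\|=1$. The matrix $Q$ diagonalizes every slice of $\hat T$. Hence $U=Q$ is a global minimizer, with $\mathscr L(Q)=0$. Here $\lambda_{23}=-2$, and

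$$\hat\lambda_{23}-\lambda_{23}=\frac{-2t^3/3+3\sigma/\sqrt{17}}{t^3/3+7\sigma/\sqrt{17}}+2=\frac{\sqrt{153}}{t^3}\,\sigma+O(\sigma^2).$$

For $t=200$ we have $1+216\sqrt6/t^2<1.02<\sqrt{153/147}$, so (3) fails for all small $\sigma$. Reordering the columns does not help, because the $\lambda_r$ are distinct. Thus case (c) cannot be extended to all $Z$.

## 5. Conclusions

To first order, the error in the joint eigenvalues estimated by joint Schur decomposition is at most the size of the matrix perturbation times the condition number of the eigenvector matrix. This is the same bound as for a single diagonalizable matrix, and the theorem of Colombo and Vlassis follows from it by comparing constants. The separation of the joint eigenvalues still affects the admissible noise level and the second-order remainder, which we have not made explicit.
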